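\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}

\title{The Sparsity Pattern of BV-Optimal Controls for\\ Semilinear Elliptic Equations with Smooth Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study where the gradient of an optimal control vanishes when the only control cost is the total variation, its weight is small, and the target is smooth. The state equation is semilinear elliptic in dimension two or three, with a smooth nonlinearity whose derivative in the state is bounded together with all its derivatives. Let $u_d$ be the control that locally reproduces the target. If the total variation is defined by the Euclidean norm, optimal controls are smooth and have no critical points near each compact regular component of a level set of $u_d$. Flat pieces accumulate along the whole of each compact component that contains critical points, provided these are nondegenerate. For the maximum norm, optimal controls equal $u_d$ on compact sets where no partial derivative of $u_d$ vanishes. Finally, for the Euclidean norm, every extremum of $u_d$ whose Hessian is close to a nonzero multiple of the identity is surrounded by infinitely many jump surfaces, which accumulate with ratio $0.3194\ldots$
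\end{abstract}

\noindent\textbf{AMS subject classifications.} 35J61, 35R35, 49K20, 49N60, 49Q20

\smallskip
\noindent\textbf{Key words.} optimal control, total variation, sparsity, staircasing, chattering, obstacle problem

\section{Introduction}\label{S1}
We investigate the structure of the solutions of
\[
\mathrm{(P)}\qquad \min_{u\in BV(\omega)}\ \frac12\int_\Omega|y-y_d|^2\,dx+\alpha\int_\omega|\nabla u|,
\]
where the state $y$ is determined by
\begin{equation}\label{state}
-\Delta y+f(x,y)=u\chi_\omega\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Here $\omega\subset\Omega$ are bounded Lipschitz domains in $\R^n$, $n\in\{2,3\}$, $\alpha>0$ and $y_d\in L^2(\Omega)$. We assume that
\begin{equation}\label{hypf}
f\in C^\infty(\bar\Omega\times\R),\quad f_y\ge0,\quad f_y\text{ and all its derivatives are bounded.}
\end{equation}
The total variation is the supremum of $\int_\omega u\dv z\,dx$ over test fields $z$ with values in the closed unit ball $\mathbb B$ of either $|\cdot|_2$ or $|\cdot|_\infty$. We write $|\nabla u|$ for the corresponding measure, so that $|\nabla u|=\sum_i|\partial_{x_i}u|$ in the second case.

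This is the problem of Casas and Kunisch \cite{CK} without their quadratic control costs. The total variation is used because it is expected to produce piecewise constant controls with few jumps. However, as the conclusions of \cite{CK} point out, the optimality conditions give no transparent description of the set on which the gradient of an optimal control $\bar u$ vanishes. We describe this set for smooth targets and small $\alpha$, in terms of
\[
u_d=-\Delta y_d+f(x,y_d).
\]
The answer depends on the vector norm, and for both norms it differs from the expected picture.

For $|\cdot|_\infty$, the control \emph{equals} $u_d$ on every compact set where no partial derivative of $u_d$ vanishes, once $\alpha$ is small (Theorem~\ref{Tinf}). For $|\cdot|_2$, the pattern is governed by the \emph{contours} of $u_d$, that is, the connected components of its level sets. We treat the contours that are compact in $\omega$. Near a contour without critical points, $\bar u$ is of class $C^\infty$ and $\nabla\bar u\ne0$ (Theorem~\ref{Treg}). If a contour contains critical points, all nondegenerate, then flat pieces of $\bar u$ accumulate at \emph{each} of its points as $\alpha\to0$ (Theorem~\ref{Tsing}). Thus a saddle point produces flat pieces along its whole separatrix, including places where $\nabla u_d$ is large.

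The jumps need not be few either. For $|\cdot|_2$ and all small $\alpha$, an extremum of $u_d$ whose Hessian is close to a nonzero multiple of the identity is surrounded by infinitely many nested jump surfaces (Theorem~\ref{Tchat}). This happens, for example, for $f=0$ and $y_d=\sin\pi x_1\sin\pi x_2$ on the unit square. These results hold for all stationary controls, whatever the target is outside the region considered.

Control costs of BV type appear in \cite{ClK,CKK,CK}. A finite piecewise constant structure is a hypothesis in the sharp one-dimensional error estimates of \cite{HMNV} and in the linear convergence result of \cite{CIW}. It has been proved for some solution when there are finitely many observations \cite{Boyer,BC}, and for data close to those of a piecewise constant function under a nondegenerate source condition \cite{DDP}. None of these results determines the structure for a smooth distributed target.

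For total variation denoising more is known. Flat zones form at extrema \cite{Ring,Jal}, and for the Euclidean norm no new jumps are created \cite{CCN}; see \cite{LMM} for the anisotropic case. That theory relies on a comparison principle. The optimality system of (P) is of sixth order, and this tool is not available.

The accumulation of switchings is known in the control of ordinary differential equations as chattering, or the Fuller phenomenon \cite{ZB}. Total variation costs have been proposed as a remedy for it \cite{CGPT}. Our main tool is an exact reduction of (P), near a closed level surface, to a one-dimensional obstacle problem of sixth order. With constant coefficients, this obstacle problem is Robbins's example of a third order state constraint \cite{Rob}, and the geometric progression of its contact points is due to him. We also use the energy method for compact supports of Bernis \cite{Ber}, and foliations by constrained critical surfaces, a standard device for stable minimal surfaces (see \cite{BBN}).

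The paper is organized as follows. Section~\ref{S2} contains interior estimates for the optimality system, and in Section~\ref{S3} its solutions are compared with smooth controls. The reduction to the obstacle problem is carried out in Section~\ref{S4}. Section~\ref{S5} describes the set where the gradient vanishes, separately for the two norms. Chattering is proved in Section~\ref{S6}.

\section{Analysis of the optimality system}\label{S2}
Under \eqref{hypf} the control-to-state map is of class $C^1$ from $L^{6/5}(\omega)$ to $H_0^1(\Omega)$. Hence the arguments of \cite[\S4]{CK} apply in both dimensions. Problem (P) has a solution, and every local solution $\bar u$ is \emph{stationary}, which means that
\begin{equation}\label{stat}
\int_\omega\bar\varphi(u-\bar u)\,dx+\alpha\int_\omega|\nabla u|-\alpha\int_\omega|\nabla\bar u|\ge0\qquad\forall u\in BV(\omega).
\end{equation}
Here $\bar y$ is the state, and $\bar\varphi\in H_0^1(\Omega)\cap L^\infty(\Omega)$ solves $-\Delta\bar\varphi+f_y(x,\bar y)\bar\varphi=\bar y-y_d$.

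Throughout, $D\subset\omega$ is an open set in which $y_d$ is of class $C^4$. We put $N(x,s)=f(x,y_d(x)+s)-f(x,y_d(x))$ and denote derivatives of $N$ with respect to $s$ by primes.

\begin{proposition}\label{Psys}
Let $\bar u$ be stationary, and set $u=\bar u$, $e=\bar y-y_d$, $\psi=\bar\varphi/\alpha$. There is a measurable $\lambda:D\to\mathbb B$ such that, in $D$,
\begin{align}
&-\Delta e+N(x,e)=u-u_d,\label{S1e}\\
&\alpha\big(-\Delta\psi+N'(x,e)\psi\big)=e,\label{S2e}\\
&\dv\lambda=\psi,\qquad \int\eta\,|\nabla u|=-\int u\dv(\eta\lambda)\,dx\quad\forall\eta\in C_c^1(D).\label{S3e}
\end{align}
\end{proposition}

\begin{proof}
Only \eqref{S3e} needs proof. By \eqref{stat}, $-\int_\omega\psi v\le\int_\omega|\nabla v|$ for all $v$, with equality for $v=u$. The Hahn--Banach theorem gives $\lambda:\omega\to\mathbb B$ with $\int_\omega\lambda\cdot\nabla v=-\int_\omega\psi v$ for $v\in W^{1,1}(\omega)$. Choose $v_j\in W^{1,1}(\omega)$ with $v_j\to u$ in $L^1$ and $\int_\omega|\nabla v_j|\to\int_\omega|\nabla u|$. The nonnegative functions $|\nabla v_j|-\lambda\cdot\nabla v_j$ tend to zero in $L^1$. Multiply them by $\eta$, integrate, and pass to the limit.
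\end{proof}

From now on only this local system is used. A \emph{solution} in an open set $D$, with data $(\alpha,u_d,N)$ where $N(\cdot,0)=0$, consists of $u\in BV_{loc}$, $e,\psi\in H^1_{loc}$ and $\lambda:D\to\mathbb B$ satisfying \eqref{S1e}--\eqref{S3e}. Then $\psi\in H^2_{loc}$ is continuous.

The class of solutions is invariant under scaling. Let $x_0\in D$, $\ell>0$, $m\ne0$ and $c\in\R$. The functions
\begin{equation}\label{scale}
\frac{u-c}{m},\qquad \frac{e}{m\ell^2},\qquad \sign(m)\,\ell\psi,\qquad \sign(m)\,\lambda,
\end{equation}
evaluated at $x_0+\ell x$, form a solution with data $\alpha/(|m|\ell^5)$, $(u_d-c)/m$ and $N(x_0+\ell x,m\ell^2s)/m$. If $\ell,|m|\le1$, the $C^4$ norm of $N'$ is multiplied by at most $\ell^2$.

For every field $\tilde\lambda:D\to\mathbb B$ with locally bounded divergence, mollification gives
\begin{equation}\label{pair}
-\int v\dv(\eta\tilde\lambda)\,dx\le\int\eta\,|\nabla v|\qquad\forall v\in BV_{loc}(D),\ 0\le\eta\in C^1_c(D).
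\end{equation}
By the coarea formula and lower semicontinuity, \eqref{S3e} therefore remains true when $u$ is replaced by the characteristic function of $\{u>t\}$ or $\{u\ge t\}$. Consequently, for every $t$, the sets $\{u<t\}$ and $\{u\le t\}$ minimize $\operatorname{Per}(E)-\int_E\psi\,dx$ under compactly supported perturbations. We use two classical facts on such minimizers, taken with their usual representatives; see \cite[Chapters 21, 26--28]{Mag}. The proof of the first is the same for both norms.
\begin{itemize}
\item[(F1)] Let $|\psi|\le M$ in $B_{2r}(x)\subset D$, $r\le1$. If $E$, or its complement, has positive measure in $B_r(x)$, then it has measure at least $c_Mr^n$ in $B_{2r}(x)$.
\item[(F2)] For the Euclidean norm, $n\le3$ and $\psi\in C^1$, the boundary $\partial E$ is a $C^2$ hypersurface with mean curvature $\psi$. If $\psi_j\to\psi$ in $C^1_{loc}$ and minimizers $E_j$ converge to $E$ in $L^1_{loc}$, then $\partial E_j\to\partial E$ locally, in the Hausdorff sense and in $C^2$ as single graphs.
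\end{itemize}
Applied to the level sets of $u$, (F1) yields
\begin{equation}\label{sup}
\|u-c\|_{L^\infty(B_r(x))}\le C_Mr^{-n}\|u-c\|_{L^1(B_{2r}(x))}\qquad\forall c\in\R.
\end{equation}

We also need two interpolation inequalities. Let $D'\Subset D''$, let $0<\varepsilon\le\min\{1,\dist(D',\partial D'')\}$, and let $c$ be a bounded function. If $\zeta=\dv b$, $v=-\Delta d+cd$ and $p\in\{1,2\}$, then
\begin{align}
\|\zeta\|_{H^1(D')}&\le C\varepsilon\|-\Delta\zeta+c\zeta\|_{L^2(D'')}+C\varepsilon^{-2-n(1/p-1/2)}\|b\|_{L^p(D'')},\label{I1}\\
\|v\|_{L^1(D')}&\le C\varepsilon|\nabla v|(D'')+C\varepsilon^{-2}\|d\|_{L^1(D'')}.\label{I2}
\end{align}
The first is the interior elliptic estimate on balls of radius $\varepsilon$, summed over a covering. The second follows by comparing $v$ with its mollification. For such $v$, for $\zeta\in H^2_{loc}$ and for a cut-off function $\eta$, we have
\begin{equation}\label{parts}
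\int\eta v\zeta\,dx=\int d\,\big[\eta(-\Delta\zeta+c\zeta)-2\nabla\eta\cdot\nabla\zeta-\zeta\Delta\eta\big]\,dx.
\end{equation}

The next estimate requires no information on the solution near $\partial D$.

\begin{proposition}\label{Papriori}
Let $\alpha\le1$, $\|u_d\|_{C^1(D)}+\|N'\|_{C^4(D\times\R)}\le M$, $D'\Subset D$ and $p<\infty$. There is $C=C(M,D',D,p)$ such that every solution satisfies
\begin{gather*}
\|u-u_d\|_{L^\infty(D')}\le C\alpha^{1/6},\qquad \|e\|_{L^\infty(D')}\le C\alpha^{1/2},\\
|\nabla u|(D')+\|e\|_{W^{2,p}(D')}+\alpha\|\psi\|_{W^{4,p}(D')}\le C .
\end{gather*}
\end{proposition}

\begin{proof}
First let $\alpha=1$. Consider concentric balls $B_t\subset B_{t'}$ inside a fixed ball of radius at most one that is compactly contained in $D$. Put $\delta=t'-t$, $v=u-u_d$ and
\[
\Phi(t)=|\nabla u|(B_t)+\|e\|^2_{L^2(B_t)}.
\]
Let $\eta$ be a standard cut-off function, equal to one in $B_t$ and supported in $B=B_{t+\delta/2}$. From \eqref{S3e} we get $\int\eta|\nabla u|+\int\eta v\psi\le C+C\delta^{-1}\|v\|_{L^1(B)}$. Since $N(x,e)=ce$ with bounded $c$, \eqref{parts} and \eqref{S2e} lead to
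\[
\Phi(t)\le C+C\delta^{-1}\|v\|_{L^1(B)}+C\delta^{-2}\|e\|_{L^2(B)}\|\psi\|_{H^1(B)}.
\]
We insert \eqref{I2}, and \eqref{I1} with $b=\lambda$ and exponent $2$, taking for $\varepsilon$ a small multiple of $\delta^2$. Young's inequality gives $\Phi(t)\le\frac12\Phi(t')+C\delta^{-12}$. By the iteration lemma \cite[Lemma 6.1]{Giu}, $\Phi$ is bounded on smaller balls. Hence $\psi$ is locally bounded in $H^2\subset L^\infty$, and $u$ in $L^1$. Then \eqref{sup} bounds $u$ locally in $L^\infty$, and \eqref{S1e} does the same for $e$.

For general $\alpha$, apply this after the scaling \eqref{scale} around each $x_0\in D'$, with $\ell=m=\alpha^{1/6}$ and $c=u_d(x_0)$. We obtain the first two estimates, $|\psi|\le C/\ell$, and $|\nabla u|(B_{r\ell}(x_0))\le C\ell^n$ for a fixed $r>0$. A covering gives the bound on $|\nabla u|(D')$. The Sobolev bounds follow from interior $L^p$ estimates for the equations of $e$ and $\alpha\psi$.
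\end{proof}

\begin{remark}
The local analysis uses $f$ only on the range of $\bar y$ and $y_d$, and it does not use monotonicity. By truncation, all results below hold for any smooth $f$, such as $y^3$, and any family of stationary controls whose states remain bounded in $D$.
\end{remark}

\section{Comparison with smooth controls}\label{S3}
We define approximate solutions $(u^k,e^k,\psi^k,\lambda^k)$, $k\ge0$, in an open set $\cR\subset D$ that depends on the norm.

For $|\cdot|_\infty$, let $\cR$ be the set where no partial derivative of $u_d$ vanishes, and put
\[
u^k=u_d,\qquad e^k=\psi^k=0,\qquad \lambda^k_i=\sign\partial_{x_i}u_d .
\]

For $|\cdot|_2$, assume that $u_d$ and $N$ are of class $C^\infty$. Let $\cR$ be the union of the compact contours of $u_d$ in $D$ that contain no critical point. Such a contour $\Sigma$ has a tubular neighborhood $\Sigma\times(-\delta,\delta)$ whose second coordinate is $u_d-u_d|_\Sigma$, so $\cR$ is open. Starting from $e^0=0$, define
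\begin{equation}\label{rec}
\begin{aligned}
u^k&=u_d-\Delta e^k+N(x,e^k),&\qquad \lambda^k&=\nabla u^k/|\nabla u^k|_2,\\
\psi^k&=\dv\lambda^k,& e^{k+1}&=\alpha\big(-\Delta\psi^k+N'(x,e^k)\psi^k\big).
\end{aligned}
\end{equation}
On compact subsets of $\cR$ these functions are well defined for small $\alpha$. By induction, $e^{k+1}-e^k$, $u^{k+1}-u^k$ and $\psi^{k+1}-\psi^k$ are $O(\alpha^{k+1})$ with all their derivatives.

\begin{proposition}\label{Pcomp}
Let $K\subset\cR$ be compact and $k\ge0$. For either norm, as $\alpha\to0$ and uniformly over all solutions,
\[
\|\lambda-\lambda^k\|_{L^2(K)}+\|e-e^k\|_{L^2(K)}+\alpha\|\psi-\psi^k\|_{L^2(K)}=O(\alpha^k).
\]
\end{proposition}

\begin{proof}
Put $v=u-u^k$, $d=e-e^k$, $\zeta=\psi-\psi^k$, $b=\lambda-\lambda^k$ and $Q=-b\cdot\nabla u^k$. For $\eta\ge0$, \eqref{S3e} and \eqref{pair} give $\int u\dv(\eta b)\le0$, that is,
\begin{equation}\label{mono}
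\int\eta Q\,dx+\int\eta v\zeta\,dx\le-\int v\,b\cdot\nabla\eta\,dx.
\end{equation}
For $|\cdot|_\infty$ we have $Q=\sum_i|b_i||\partial_{x_i}u_d|$, and we work in concentric balls. For $|\cdot|_2$ we have $Q=|\nabla u^k|_2(1-\lambda\cdot\lambda^k)$. There we work in nested tubular neighborhoods of a contour and choose $\eta$ as a function of $u^k$, which is possible because the contour is compact. In both cases
\[
|b|_2^2\le CQ,\qquad |b\cdot\nabla\eta|\le CQ .
\]

Let $D'\Subset D''$ be two of these neighborhoods, with $\eta=1$ in $D'$ and $\supp\eta\subset D''$. Set $\Phi(D')=\int_{D'}(Q+d^2/\alpha)\,dx$ and $\Phi=\Phi(D'')$. Subtracting the equations, we find bounded functions $c_1,c_2$ with
\[
v=-\Delta d+c_1d,\qquad -\Delta\zeta+c_2\zeta=\big(\alpha^{-1}+O(1)\big)d+O(\alpha^k).
\]
Inequality \eqref{I1} with $p=2$ and $\varepsilon=\alpha^{1/6}$ gives
\begin{equation}\label{zeta}
\|\zeta\|_{H^1(\{\eta>0\})}\le C\alpha^{-1/3}\Phi^{1/2}+C\alpha^k .
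\end{equation}
Moreover $\|d\|_{L^2(D'')}\le(\alpha\Phi)^{1/2}$, and $|v|\le C\alpha^{1/6}$ by Proposition~\ref{Papriori}. Hence \eqref{mono} and \eqref{parts} imply
\[
\Phi(D')\le C\alpha^{1/6}\Phi(D'')+C\alpha^{2k}.
\]
Proposition~\ref{Papriori} also shows that $\Phi\le C$. After $12k$ applications to nested neighborhoods we obtain $\Phi\le C\alpha^{2k}$. The claim follows from this, \eqref{zeta}, and a finite covering of $K$.
\end{proof}

In the Euclidean case we will use the following consequence, for a fixed $k\ge0$ and locally in $\cR$:
\begin{equation}\label{interp}
\alpha\psi\text{ bounded in }W^{k+4,p}\text{ for all }p<\infty\quad\Longrightarrow\quad\psi\to\psi^0\text{ in }C^{k+3,1/2}\text{ as }\alpha\to0 .
\end{equation}
To see this, interpolate the bounds for $\psi-\psi^{k'}$ in $L^2$ and in $W^{k+4,p}$, with $p>2n$ and $k'$ large.

\section{Reduction to an obstacle problem}\label{S4}
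In this section the norm is Euclidean. Proposition~\ref{Pcomp} does not exclude a very fine staircase. To decide this question we derive an exact equation across the level surfaces.

\subsection{The reduced equation}
Let $\Sigma$ be a smooth compact connected hypersurface, and let $T=\Sigma\times(-\delta_0,\delta_0)$ be a neighborhood of it with smooth coordinates $(\sigma,s)$. Write $dx=\Lambda\,d\sigma\,ds$, where $d\sigma$ is the normalized surface measure, and put $H=\dv(\nabla s/|\nabla s|_2)$. We consider a sequence of solutions in $T$ with data $(\alpha_j,u_{d,j},N_j)$, $\alpha_j\le1$, and mostly omit the index $j$. All bounds are local in $x$ and uniform in $j$. We assume:
\begin{itemize}
\item[(R1)] $u_d$ is bounded in $C^2$, $N'$ is bounded in $C^4$, and $\alpha N''\to0$ uniformly.
\item[(R2)] $\psi\to\psi_\infty$ in $C^{3,1/2}$, and $(\psi_\infty-H)\Lambda$ depends only on $s$ and is $O(s^2)$.
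\item[(R3)] $u\to U_\infty(s)$ in $L^1$, where $U_\infty$ is nondecreasing, continuous at $0$, and $U_\infty(s)\ne U_\infty(0)$ for $s\neq0$.
\end{itemize}
For a function $h$ on $\Sigma$ let
\[
\cE(h)=\operatorname{Area}\{s=h(\sigma)\}-\int_\Sigma\int_0^{h(\sigma)}\psi\Lambda\,ds\,d\sigma .
\]

\begin{lemma}\label{Lfol}
There is an interval $I=(-\delta,\delta)$ such that the following holds for large $j$.
\begin{enumerate}
\item There are critical points $h_r$, $r\in I$, of $\cE$ under the constraint $\int_\Sigma h\,d\sigma=r$. Their graphs are the level sets $\{\rho=r\}$ of a function $\rho$, and $\rho\to s$ in $C^2$.
\item If $k\ge0$ and $\psi$ is bounded in $C^{k+3,1/2}$, then $r\mapsto h_r$ is bounded in $C^{k+3,1/2}(I;C^1(\Sigma))$, and $\rho$ is bounded in $C^{k+3}$.
\item We have $u=U(\rho)$ with $U$ nondecreasing. For a suitable constant $\cE_0$, the function $w(r)=\alpha(\cE(h_r)-\cE_0)$ is nonnegative and vanishes on the support of the measure $U'$.
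\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE'(h)$ be the $L^2(d\sigma)$ gradient of $\cE$. We solve $\cE'(h)=m$, $\int_\Sigma h=r$ for $(h,m)\in W^{2,4}(\Sigma)\times\R$, with $(r,\psi)\in\R\times C^2$ as parameters. By (R2), the constants $h=r$ are solutions for $\psi_\infty$, and the Hessian of $\cE$ at $h=0$ annihilates constants. Being a symmetric elliptic operator of second order, it has the form $-\dv_\Sigma(a\nabla_\Sigma\,\cdot\,)$ with $a$ positive definite. As $\Sigma$ is connected, the linearized system is invertible.

The implicit function theorem gives locally unique solutions $h_r$ for $|r|\le\delta_1$, with $h_r\to r$ and $\partial_rh_r\to1$ in $W^{2,4}(\Sigma)\subset C^1(\Sigma)$. The dependence on $r$ is as smooth as $\psi$. Schauder estimates bound each $h_r$ in $C^{k+5,1/2}(\Sigma)$, and interpolation bounds the mixed derivatives up to order $k+3$. This proves 1 and 2.

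If $t_j\to U_\infty(0)$, then $\{u_j<t_j\}\to\{s<0\}$ in $L^1$ by (R3), and the boundaries converge in $C^2$ by (F2). Hence there is $\tau>0$ with the following property. For large $j$ and $|t-U_\infty(0)|\le\tau$, the set $\{u<t\}$ is, in $\{|s|<\delta_0/2\}$, the subgraph of a function lying in the uniqueness neighborhood. This function minimizes $\cE$, so it equals $h_{r(t)}$ for some $r(t)$, and $\cE(h_{r(t)})=\cE_0:=\min_{|r|\le\delta_1}\cE(h_r)$.

Choose $\delta<\delta_1/2$ with $|U_\infty(\pm2\delta)-U_\infty(0)|<\tau$. For large $j$ we have $r(U_\infty(0)-\tau)<-\delta$ and $r(U_\infty(0)+\tau)>\delta$. Thus, in $\{|\rho|<\delta\}$, every sublevel set of $u$ is a sublevel set of $\rho$, which means $u=U(\rho)$. The support of $U'$ lies in the closure of the values $r(t)$, where $w=0$.
\end{proof}

\begin{proposition}\label{Pred}
Let $k\ge0$. On a subinterval of $I$ and the corresponding region, let $U$ be bounded in $W^{k,\infty}$, $\psi$ in $C^{k+3,1/2}$, $u_d$ in $C^{k+2}$, and $N'$ in $C^{k+4}$. Then
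\begin{equation}\label{red}
w^{(k+6)}=g_0+g_1U^{(k)}-A\,U^{(k+1)}
\end{equation}
there in the sense of distributions. The functions $g_0,g_1$ are bounded in $C^{0,1/2}$. The function $A$ does not depend on $k$, it is bounded in $C^{1,1/2}$, and $A\ge c>0$ for large $j$.
\end{proposition}

For $k=0$ the hypotheses follow from (R1), (R2) and Proposition~\ref{Papriori}.

\begin{proof}
By elliptic regularity, $e$ is bounded in $C^{k+1,1/2}$. Put $V=U^{(k)}$. Given a point $x_0$, let $r_0=\rho(x_0)$, $V_0=V$ and $V_{i+1}(r)=\int_{r_0}^rV_i$. Then $V_i(\rho(x))=O(|x-x_0|^i)$.

We say that a function $F$ has \emph{type} $i$, with coefficients $a\in C^{1,1/2}$ and $b\in C^{0,1/2}$, if for every $x_0$ there is a polynomial $P$ of degree at most $i+1$ such that
\begin{equation}\label{type}
F=P+aV_i(\rho)+bV_{i+1}(\rho)+O(|x-x_0|^{i+3/2}).
\end{equation}
Here $a$ and $b$ do not depend on $x_0$. Their norms, the coefficients of $P$ and the constant in the remainder are required to be bounded.

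\emph{Step 1: if $F$ is bounded and $\Delta F$ has type $i$, then $F$ has type $i+2$.} Let $a,b$ be the coefficients of $\Delta F$ and define
\[
a_1=\frac{a}{|\nabla\rho|_2^2},\qquad b_1=\frac{b-2\nabla a_1\cdot\nabla\rho-a_1\Delta\rho}{|\nabla\rho|_2^2}.
\]
Let $\hat a$ be the affine Taylor polynomial of $a_1$ at $x_0$, and let $\hat b=b_1(x_0)$. The function $S=\hat aV_{i+2}(\rho)+\hat bV_{i+3}(\rho)$ satisfies
\begin{align*}
\Delta S&=\hat a|\nabla\rho|_2^2V_i+\big(2\nabla\hat a\cdot\nabla\rho+\hat a\Delta\rho+\hat b|\nabla\rho|_2^2\big)V_{i+1}+\hat b\,\Delta\rho\,V_{i+2}\\
&=aV_i+bV_{i+1}+O(|x-x_0|^{i+3/2}).
\end{align*}
So $\Delta(F-S)$ is a polynomial of degree at most $i+1$ up to $O(|x-x_0|^{i+3/2})$. By the pointwise Schauder estimate \cite{CZ}, $F-S$ is then a polynomial of degree at most $i+3$ up to $O(|x-x_0|^{i+7/2})$, with controlled constants. Replacing $\hat a,\hat b$ by $a_1,b_1$ causes an error of the same order.

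\emph{Step 2: $\alpha\psi$ has type $k+4$.} The function $U-V_k$ is a polynomial, and $\rho$ and $u_d+N(x,e)$ are bounded in $C^{k+1,1/2}$. Thus $\Delta e=u_d+N(x,e)-U(\rho)$ has type $k$ with $a=-1$ and $b=0$. By Step 1, $e$ has type $k+2$. If $P$ is its polynomial at $x_0$, then $e-P=O(|x-x_0|^{k+2})$, and \eqref{S2e} gives
\[
\Delta(\alpha\psi)=\big[\alpha\psi N'(x,P)-P\big]-\big(1-\alpha\psi N''(x,e)\big)(e-P)+O(|x-x_0|^{2k+4}).
\]
The bracket is bounded in $C^{k+3,1/2}$, and the factor of $e-P$ is bounded in $C^{1,1/2}$. Hence $\Delta(\alpha\psi)$ has type $k+2$. By Step 1, $\alpha\psi$ has type $k+4$, with coefficients $a,b$ where
\[
a=\big(1-\alpha\psi N''(x,e)\big)|\nabla\rho|_2^{-4}.
\]
By (R1), $a\ge c>0$ for large $j$.

\emph{Step 3: expansion of $w$.} Fix $r_0$, and let $\hat h_r$ be the Taylor polynomial of degree $k+3$ of $r\mapsto h_r$ at $r_0$. The difference $\hat h_r-h_r$ has mean zero and is $O(|r-r_0|^{k+7/2})$ in $C^1(\Sigma)$. Since $h_r$ is a constrained critical point,
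\[
\cE(h_r)=\cE(\hat h_r)+O(|r-r_0|^{2k+7}).
\]
In $\alpha\cE(\hat h_r)-\alpha\cE(h_{r_0})$ we insert, for each $\sigma$, the expansion \eqref{type} of $\alpha\psi$ at $x_0=(\sigma,h_{r_0}(\sigma))$. The polynomials are Taylor polynomials of one fixed continuous function, so they depend measurably on $\sigma$. The area and the integral of the polynomials have bounded derivatives of all orders in $r$, because $\hat h_r$ is a polynomial in $r$ with coefficients bounded in $C^1(\Sigma)$. In the integral of the terms containing $V_{k+4}$ and $V_{k+5}$ we may replace $\hat h_r$ by $h_r$, with error $O(|r-r_0|^{2k+15/2})$. The substitution $s=h_t(\sigma)$ then gives
\begin{equation}\label{wexp}
w(r)=P_{r_0}(r)-\int_{r_0}^r(AV_{k+4}+BV_{k+5})\,dt+O(|r-r_0|^{k+13/2}).
\end{equation}
Here $P_{r_0}$ is a polynomial of degree at most $k+6$, and
\[
A(t)=\int_\Sigma(a\Lambda)(\sigma,h_t)\,\partial_th_t\,d\sigma,\qquad B(t)=\int_\Sigma(b\Lambda)(\sigma,h_t)\,\partial_th_t\,d\sigma .
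\]
These functions are independent of $r_0$ and bounded in $C^{1,1/2}$ and $C^{0,1/2}$, respectively.

\emph{Step 4: the equation.} Integrating from a fixed point, define $Y$ by
\[
Y^{(k+5)}(r)=A(r)V(r)+\int^r\big((k+4)A'+B\big)V\,dt .
\]
In the integral in \eqref{wexp}, replace $A$ by its affine Taylor polynomial $\hat A$ at $r_0$, and $B$ by $B(r_0)$. The error is absorbed by the remainder. The resulting function has the $(k+5)$-th derivative $\hat AV+((k+4)\hat A'+B(r_0))V_1$, which differs from $Y^{(k+5)}$ by a constant plus $O(|r-r_0|^{3/2})$. Therefore, at every $r_0$, the single function $w+Y$ agrees with a polynomial of degree at most $k+6$ up to $O(|r-r_0|^{k+13/2})$. By Campanato's characterization of H\"older spaces \cite{Cam}, $w+Y$ is bounded in $C^{k+6,1/2}$. This is \eqref{red} with $g_0=(w+Y)^{(k+6)}$ and $g_1=-(k+5)A'-B$.
\end{proof}

\subsection{The obstacle problem}
For $k=0$, with $g=g_0+g_1U$ and $\mu=AU'$, we have arrived at
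\begin{equation}\label{obs}
w^{(6)}=g-\mu,\qquad w\ge0,\qquad\mu\ge0,\qquad w\mu=0 .
\end{equation}
We now study \eqref{obs} on a bounded open interval $I$, for a measurable $g$ with $0<g_-\le g\le g_+$. Solutions are of class $C^4$, and $w^{(5)}$ has locally bounded variation.

\begin{lemma}\label{Lcore}
For $I'\Subset I$ there is $\varepsilon=\varepsilon(I',I,g_\pm)>0$ such that $\sup_Iw\le\varepsilon$ implies $w=0$ in $I'$.
\end{lemma}

\begin{proof}
Testing \eqref{obs} with a cut-off function bounds $\mu$ locally. So $w$ is locally bounded in $C^4$, and by interpolation it is locally small in $H^3$. For nested intervals $I'\subset I_1\Subset I_2$ in a fixed compact part of $I$, put $\delta=\dist(I_1,\partial I_2)$ and $\Phi_i=\int_{I_i}((w''')^2+w)\le1$. Test with $\eta w$ and use the Gagliardo--Nirenberg inequality on $I_2$:
\[
\Phi_1\le C\delta^{-3}\|w\|_{H^3}\|w\|_{H^2}\le C\delta^{-3}\|w\|_{H^3}^{12/7}\|w\|_{L^1}^{2/7}\le C\delta^{-3}\Phi_2^{8/7}.
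\]
The exponent exceeds one, so De Giorgi's iteration \cite[Lemma 7.1]{Giu} gives the claim.
\end{proof}

Let $q=0.3194\ldots$ be the root in $(0,1)$ of
\begin{equation}\label{q}
q+q^{-1}=1+\sqrt6 .
\end{equation}

\begin{lemma}\label{Lcasc}
Let $r_\infty\in I$ be the smallest number to the right of which $w$ vanishes. Assume that $g$ has a left limit at $r_\infty$ and that $w$ is not monotone in $I$. Then the zeros of $w$ in some interval $(r_\infty-\delta,r_\infty)$ form an increasing sequence $r_i\to r_\infty$. Moreover $\mu(\{r_i\})>0$ and
\[
\lim_{i\to\infty}\frac{r_{i+2}-r_{i+1}}{r_{i+1}-r_i}=\lim_{i\to\infty}\frac{\mu(\{r_{i+1}\})}{\mu(\{r_i\})}=q .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the zeros.} At a zero $r<r_\infty$ we have $w'(r)=0$, and integration by parts gives
\[
0<\int_r^{r_\infty}\big((w''')^2+gw\big)\,dt=-w''(r)w'''(r).
\]
Hence $w''(r)>0$, and these zeros are isolated. Suppose that they do not accumulate at $r_\infty$. The derivatives of $w$ up to order four vanish at $r_\infty$, and $w^{(5)}(r_\infty-)=\mu(\{r_\infty\})\ge0$ must vanish as well because $w\ge0$. On the last interval of positivity we get $w(r)=\frac1{120}\int_r^{r_\infty}(t-r)^5g\,dt$. This is strictly decreasing, so that interval reaches the left end of $I$. Then $w$ is monotone, a contradiction.

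\emph{Step 2: blow-up.} We may assume $g(r_\infty-)=1$. Put $\ell_i=w''(r_i)^{1/4}$ and $w_i(t)=\ell_i^{-6}w(r_i+\ell_it)$, extended by zero for $r_i+\ell_it>r_\infty$. Then $w_i$ is a compactly supported solution of \eqref{obs} on $(0,\infty)$ with $(w_i,w_i',w_i'')(0)=(0,0,1)$. Its coefficient $g_i$, taken equal to one beyond the support, tends to one uniformly.

Let $\phi\ge0$ be a fixed smooth compactly supported function with the same initial values. Testing with $w_i-\phi$ bounds $w_i'''$ in $L^2$ and $w_i$ in $L^1$. Testing the difference of two equations with $w_i-w_l$ gives
\begin{equation}\label{cauchy}
\|w_i'''-w_l'''\|_{L^2}^2\le\|g_i-g_l\|_{L^\infty}\|w_i-w_l\|_{L^1}.
\end{equation}
So $w_i$ converges in $C^2_{loc}[0,\infty)$ to a solution $W$ with $g=1$, and the measures converge weakly$^*$ in $(0,\infty)$. Since $W\in L^1$ and $W'''\in L^2$, $W$ tends to zero at infinity. By Lemma~\ref{Lcore} it has compact support. The argument for \eqref{cauchy} shows that it is the only compactly supported solution with these initial values.

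By Step 1, $W$ has a first positive zero $t_1$, and $p:=W''(t_1)^{1/4}>0$. Uniqueness implies
\begin{equation}\label{selfsim}
W(t_1+pt)=p^6W(t),\qquad t\ge0,
\end{equation}
and $p<1$ because the support is compact. The measure of $W$ has an atom $m_1>0$ at $t_1$. Otherwise, by \eqref{selfsim}, $W$ would be a polynomial with infinitely many zeros on its support.

For large $i$, the function $w_i$ is strictly convex near $0$ and near $t_1$, it is positive in between, and its measure charges a small neighborhood of $t_1$. Thus it has exactly one zero near $t_1$, which is its first positive zero. Consequently
\[
(r_{i+1}-r_i)/\ell_i\to t_1,\qquad \ell_{i+1}/\ell_i\to p,\qquad\mu(\{r_{i+1}\})/\ell_i\to m_1 .
\]

\emph{Step 3: $p=q$.} Rescale so that $t_1=1$. On $[0,1]$ we can write
\[
720\,W=t^2(1-t)^2\big(a(1-t)+bt-t(1-t)\big).
\]
By \eqref{selfsim}, the Taylor coefficients of orders $2,3,4$ at $1$ and at $0$ satisfy
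\[
b=p^4a,\qquad 1+3b-a=p^3(b-3a-1),\qquad 3+3b-2a=p^2(3+3a-2b).
\]
The first and third equations give $a=3/(2+5p^2+2p^4)$. With $\xi=p+p^{-1}$, the second becomes $(\xi+1)(\xi^2-2\xi-5)=0$. Hence $\xi=1+\sqrt6$.
\end{proof}

\section{The set where the gradient vanishes}\label{S5}
The theorems of this section hold for all solutions of \eqref{S1e}--\eqref{S3e} with fixed $u_d$ and $N$. In particular, their constants do not depend on the values of $y_d$ outside $D$.

\subsection{The maximum norm}

\begin{theorem}\label{Tinf}
Let the norm be $|\cdot|_\infty$, let $y_d\in C^4(D)$, and let $K\subset D$ be a compact set on which no partial derivative of $u_d$ vanishes. There is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, every stationary control satisfies
\[
\bar u=u_d,\qquad\bar y=y_d,\qquad\bar\varphi=0\qquad\text{in a neighborhood of }K .
\]
\end{theorem}

\begin{proof}
Scale around $x_0\in K$ with $\ell=m=\alpha^{1/6}$ and $c=u_d(x_0)$. We obtain a solution in $B_2$ with weight one. Its datum $u_d$ is bounded in $C^1$, and the partial derivatives of $u_d$ are bounded away from zero. We use the notation of the proof of Proposition~\ref{Pcomp}, so that $v=u-u_d$, $d=e$, $\zeta=\psi$ and $|b|_2\le CQ$. Put $\Phi(t)=\int_{B_t}(Q+e^2)\,dx$. By Proposition~\ref{Pcomp}, $\Phi(1)\to0$ as $\alpha\to0$, uniformly in $x_0$. By Proposition~\ref{Papriori}, $\psi$ and the variation of $v$ are bounded in $B_1$.

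Let $\frac12\le t<t'\le1$, $\delta=t'-t$, $B=B_{t+\delta/2}$ and $\Phi=\Phi(t')\in(0,1]$. From \eqref{mono} and \eqref{parts},
\[
\Phi(t)\le C\delta^{-1}\|v\|_{L^\infty(B)}\Phi+C\delta^{-2}\Phi^{1/2}\|\psi\|_{H^1(B)} .
\]
Inequality \eqref{I1} with $p=1$ and $\varepsilon=\delta\Phi^{1/10}/2$ gives $\|\psi\|_{H^1(B)}\le C\delta^{-4}\Phi^{3/5}$. Inequality \eqref{I2} with $\varepsilon=\delta\Phi^{1/6}/4$ gives $\|v\|_{L^1(B_{t+3\delta/4})}\le C\delta^{-2}\Phi^{1/6}$. Then \eqref{sup}, with $c=u_d(x)$ and $r=\delta\Phi^{1/24}/8$, yields $\|v\|_{L^\infty(B)}\le C\delta^{-5}\Phi^{1/24}$. Altogether
\[
\Phi(t)\le C(t'-t)^{-6}\Phi(t')^{25/24}.
\]
De Giorgi's iteration gives $\Phi(\frac12)=0$ when $\Phi(1)$ is small. So $e=0$ and $b=0$ in $B_{1/2}$, whence $u=u_d$ and $\psi=0$ there.
\end{proof}

\begin{remark}
The hypothesis on $K$ cannot be dropped. Suppose that $\partial_{x_1}u_d(x_0)=0\ne\partial^2_{x_1}u_d(x_0)$ and that the other first derivatives do not vanish at $x_0$. Then $\bar u=u_d$ near $x_0$ is impossible for any $\alpha$. Indeed, \eqref{S3e} would force $\lambda_i=\sign\partial_{x_i}u_d$, and the divergence of this field is a nonzero surface measure.
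\end{remark}

\subsection{The Euclidean norm}

\begin{theorem}\label{Treg}
Let the norm be $|\cdot|_2$ and let $y_d\in C^\infty(D)$. Let $K$ be a compact subset of the union $\cR$ of the compact contours of $u_d$ without critical points. There is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, every stationary control is of class $C^\infty$ and has no critical point in a neighborhood of $K$. With $u^k$ from \eqref{rec}, we have $\|\bar u-u^k\|_{C^i(K)}=O(\alpha^{k+1})$ for all $i$ and $k$. In particular,
\[
\bar u=u_d+\alpha\big(-\Delta+f_y(x,y_d)\big)^2\dv\frac{\nabla u_d}{|\nabla u_d|_2}+O(\alpha^2).
\]
\end{theorem}

\begin{proof}
Take any sequence of solutions with $\alpha_j\to0$, and any contour $\Sigma\subset\cR$. By compactness of $K$, it suffices to prove the assertions in some neighborhood of $\Sigma$ along a subsequence.

Use the coordinate $s=u_d-u_d|_\Sigma$. Condition (R1) is clear. Proposition~\ref{Papriori} and \eqref{interp} give (R2) with $\psi_\infty=\psi^0=H$, and (R3) with $U_\infty'=1$. Apply Proposition~\ref{Pred} with $k=0$. Along a subsequence, $g_0$, $g_1$ and $A$ converge locally uniformly. So does $U$, because it is monotone and its limit is continuous. Moreover $w=O(\alpha)$. Passing to the limit in \eqref{red} shows that $g=g_0+g_1U$ has the same limit as $A$, which is positive. Lemma~\ref{Lcore} now gives $w=0$ in $(-\delta/2,\delta/2)$ for large $j$.

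We show by induction on $k$ that $u$ and $U$ are locally bounded in $W^{k,\infty}$ where $|\rho|<\delta/2$. If this holds for $k$, elliptic regularity bounds $e$ in $W^{k+2,p}$ and $\alpha\psi$ in $W^{k+4,p}$. By \eqref{interp}, $\psi$ is bounded in $C^{k+3,1/2}$. Equation \eqref{red} with $w=0$ then bounds $U^{(k+1)}$, and Lemma~\ref{Lfol} bounds $u=U(\rho)$ in $W^{k+1,\infty}$.

Thus $u$ and $e$ are bounded in every $C^i$. Interpolating with Proposition~\ref{Pcomp} for a large index $k'$ gives $e-e^{k'}=O(\alpha^{k+1})$ in $C^{i+2}$, hence $u-u^{k'}=O(\alpha^{k+1})$ in $C^i$. Since $u^{k'}-u^k=O(\alpha^{k+1})$, the expansion follows. In particular $\nabla u\to\nabla u_d\ne0$ uniformly.
\end{proof}

We turn to the converse. Let $Z(\bar u)=\omega\setminus\supp\nabla\bar u$ be the open set on which $\bar u$ is locally constant.

\begin{theorem}\label{Tsing}
Let the norm be $|\cdot|_2$ and let $y_d\in C^\infty(D)$. Let $\Sigma\subset D$ be a compact contour of $u_d$ that contains at least one critical point, and suppose that all its critical points are nondegenerate. Then, uniformly over all stationary controls,
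\[
\max_{x\in\Sigma}\dist\big(x,Z(\bar u)\big)\to0\qquad\text{as }\alpha\to0 .
\]
\end{theorem}

\begin{proof}
Recall that $\bar u\to u_d$ locally uniformly.

\emph{Case I: $\Sigma=\{x_0\}$ is an extremum}, say a minimum. Fix a small ball $B_{2r}(x_0)$, and let $t_0$ be the essential infimum of $\bar u$ in it. For small $\alpha$ and $t>t_0$ close to $t_0$, the set $\{\bar u<t\}$ has positive measure in $B_r(x_0)$. By (F1), its measure in $B_{2r}(x_0)$ is bounded below independently of $t$. So $\{\bar u\le t_0\}$ has positive measure in that ball, and by (F2) it has interior points there.

\emph{Case II: all critical points of $\Sigma$ are saddles.} Then regular points are dense in $\Sigma$, and it suffices to prove $\dist(x,Z(\bar u))\to0$ for a regular point $x\in\Sigma$. Let $c=u_d|_\Sigma$. Choose a neighborhood $O\Subset D$ of $\Sigma$ that contains no other critical points, with $u_d\ne c$ on $\partial O$. For small $\delta>0$ we have $|u_d-c|>2\delta$ on $\partial O$, and there is a segment $\gamma:[0,1]\to O$ through $x$, of length $O(\delta)$, along which $u_d$ increases from $c-\delta$ to $c+\delta$. We show that $\gamma$ meets $Z(\bar u)$ for small $\alpha$. Suppose instead that $\gamma\subset\supp\nabla\bar u$ for a sequence $\alpha\to0$.

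Call a component of $\partial\{\bar u<t\}$ or $\partial\{\bar u\le t\}$ an \emph{interface}. Any sequence of these sublevel sets with bounded levels has a subsequence converging in $L^1$ to a set of the same kind. By (F2), every point of $D\cap\supp\nabla\bar u$ therefore lies on an interface. Two interfaces that meet bound nested sets and have the same Lipschitz mean curvature $\psi$. By the strong maximum principle they coincide.

So exactly one interface $L_\tau$ passes through $\gamma(\tau)$. On $L_\tau\cap\bar O$ we have $|u_d-c|\le\delta+o(1)$. Hence $L_\tau$ is a compact connected hypersurface in $O$, and it encloses a bounded domain $G_\tau\subset\R^n$. By (F2) and uniqueness, $\tau\mapsto L_\tau$ is continuous in $C^1$.

Two domains $G_\tau$ and $G_{\tau'}$ are either nested or have disjoint closures. Both alternatives define open subsets of $[0,1]^2$, and the first holds on the diagonal. So all the $G_\tau$ are nested. Parametrized by volume, those between $G_0$ and $G_1$ form an increasing family that is continuous in $C^1$. The inclusion between the closures of nearby members is a homotopy equivalence. Therefore the closed region $R$ between $L_0$ and $L_1$ has vanishing homology relative to its inner boundary. Also, $R$ is swept out by interfaces $L_\tau$, so $|u_d-c|\le\delta+o(1)$ in $R$.

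By Theorem~\ref{Treg}, $L_0$ and $L_1$ converge in $C^1$ to the regular contours $\Sigma_-$ and $\Sigma_+$ through $\gamma(0)$ and $\gamma(1)$. Thus the closed region $R'$ between $\Sigma_-$ and $\Sigma_+$ satisfies
\[
H_*(R',\Sigma_-)=0\quad\text{or}\quad H_*(R',\Sigma_+)=0,
\]
and $|u_d-c|\le\delta$ in $R'$. Hence $R'$ is a connected component of $\{|u_d-c|\le\delta\}$, and it contains $\gamma$ and $\Sigma$. On $R'$, the Morse function $u_d$ equals $c\pm\delta$ exactly on $\Sigma_\pm$, and $c$ is its only critical value. So both relative homologies have total rank equal to the number of critical points on $\Sigma$ \cite[\S3]{Mil}. This number is positive, a contradiction.
\end{proof}

\begin{corollary}\label{Cor}
Let the norm be $|\cdot|_2$, let $y_d\in C^\infty(\omega)$, and suppose that $u_d$ is a Morse function whose contours are compact in $\omega$. Let $\mathcal S$ be the union of the contours through its critical points. For stationary controls $\bar u_\alpha$, the sets $Z(\bar u_\alpha)$ converge to $\mathcal S$ in the sense of Kuratowski in $\omega$ as $\alpha\to0$. Outside a set whose measure tends to zero, $\bar u_\alpha$ is smooth and has no critical point.
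\end{corollary}

\begin{proof}
We have $\cR=\omega\setminus\mathcal S$, and $\mathcal S$ is a countable union of null sets. Apply Theorems~\ref{Treg} and \ref{Tsing}.
\end{proof}

The compactness assumption holds, for instance, if $u_d$ is positive in $\omega$ and tends to zero at $\partial\omega$.

\section{Chattering near an extremum}\label{S6}
In this section the norm is Euclidean. We examine how the smooth region of Theorem~\ref{Treg} ends near an extremum of $u_d$. The local model is the system in $\R^n$ with data $(1,|x|_2^2/2,0)$. We write $r=|x|_2$.

\begin{proposition}\label{Pentire}
For every solution in $\R^n$ with these data, $u$ and $\psi$ are radial. Let $z(r)=r^{1-n}\int_0^rt^{n-1}\psi\,dt$. Then $|z|\le1$, and there is $R>0$ with the following properties.
\begin{enumerate}
\item We have $z=1$ in $[R,\infty)$. Near $R$ the function $u$ is nondecreasing, it is continuous at $R$, and $u'(R+)>0$.
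\item Every interval $(R-\delta,R)$ contains points where $z=1$ and points where $z<1$, and $u$ is not constant in it.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: symmetry.} The scaling \eqref{scale} with $x_0=0$, $c=0$ and $m=\ell^2$ preserves $u_d$ and $N=0$, and turns the weight into $\ell^{-7}$. Let $v,d,\zeta,b$ be the differences of the components of two solutions. By Propositions~\ref{Papriori} and \ref{Pcomp}, on the annuli $\{\ell<r<2\ell\}$ the functions $v$, $\zeta$, $\nabla\zeta$ grow at most polynomially in $\ell$, while the $L^2$ norms of $b$, $d$, $\zeta$ decay faster than any power.

From \eqref{S3e} and \eqref{pair} we have $\int v\dv(\eta b)\le0$ for $\eta\ge0$. With \eqref{parts} this gives
\[
\int_{B_\ell}d^2\,dx\le C\int_{B_{2\ell}\setminus B_\ell}\big(|v||b|_2+|d|(|\zeta|+|\nabla\zeta|_2)\big)\,dx\to0\qquad(\ell\to\infty).
\]
So $d=0$ and $v=0$. The function $\zeta$ is harmonic and decays, so it vanishes too. By this uniqueness, $u$ and $\psi$ are radial. Averaging $\lambda$ over the orthogonal group gives the field $z(r)x/r$. Hence $|z|\le1$ and $|u'|=zu'$ as measures.

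\emph{Step 2: proof of 1.} Theorem~\ref{Treg} and the same scaling show that $u'>0$, and so $z=1$, for large $r$. Let $[R,\infty)$ be the maximal half-line where $z=1$. Since $z(0+)=0$, we have $R>0$. Put $\Theta=r\,d/dr$. Differentiating $\Delta^2\psi=u-r^2/2$ gives
\begin{equation}\label{euler}
P(\Theta)z=r^6u'-r^7,\qquad P(a)=(a+n-1)(a-1)(a+n-3)(a-3)(a+n-5)(a-5).
\end{equation}
Thus $z\in C^4(0,\infty)$ and $P(\Theta)(1-z)=P(0)+r^7-r^6u'$. Near $R$ we have $u'\ge0$, because $z>0$ there. An atom of $u'$ at $R$ would make the fifth derivative of $1-z$ positive at $R-$. Then $1-z<0$ to the left of $R$, which is impossible.

Next, $R^6u'(R+)=P(0)+R^7$. If this were not positive, then $P(\Theta)(1-z)<0$ just to the left of $R$. In the variable $\tau=\log(R/r)$, the operator $P(\Theta)$ is a product of six factors $\partial_\tau+a_i$ with real $a_i$. Its Cauchy problem with zero data therefore preserves signs, and again $1-z<0$. This proves 1.

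\emph{Step 3: proof of 2.} Suppose that the points where $z=1$ do not accumulate at $R$ from the left. Let $(r_1,R)$ be the maximal interval where $|z|<1$. There $u'=0$ and $P(\Theta)z=-r^7$. The function $\Theta z$ is nontrivial, and at $R-$ it has a zero of order at least five, since $u'$ has no atom at $R$. It is annihilated by $(\Theta-7)P(\Theta)$. By Rolle's theorem, a nontrivial function annihilated by a product of $k$ real factors $\Theta-a_i$ has at most $k-1$ positive zeros, counted with multiplicity.

If $r_1=0$, then $u$ is constant in $B_R$, and $\psi$ is an even polynomial of degree six in $r$. So $\Theta z$ is a combination of $r,r^3,r^5,r^7$ and has at most three zeros. Hence $r_1>0$. Then $|z(r_1)|=1$, and $r_1$ is a sixth zero of $\Theta z$.

For $n=3$ this is impossible: $P(\Theta)$ contains the factor $\Theta$, so six factors already annihilate $\Theta z$. For $n=2$ and $z(r_1)=1$, Rolle's theorem gives a seventh zero in $(r_1,R)$, which is also impossible.

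It remains to exclude $n=2$ and $z(r_1)=-1$. The function $X=\Theta z+z$ satisfies
\[
(\partial_\tau+1)^2(\partial_\tau+3)^2(\partial_\tau+5)(X-1)=r^7-45>-45,
\]
and $X-1$ has zero Cauchy data at $\tau=0$. The kernel of this Cauchy problem is positive and has integral $1/45$. Therefore $X>0$ on $[r_1,R]$, which contradicts $X(r_1)=-1$.

So points where $z=1$ accumulate at $R$ from the left. Points where $z<1$ do so by the choice of $R$. If $u$ were constant in $(R-\delta,R)$, then by \eqref{euler} the restriction of $z$ to this interval would extend analytically across $R$, and these two facts would be incompatible.
\end{proof}

\begin{theorem}\label{Tchat}
There is $\varepsilon_0=\varepsilon_0(n)>0$ with the following property. Let the norm be $|\cdot|_2$ and let $y_d$ be of class $C^4$ near $x_0\in\omega$. Suppose that
\[
\nabla u_d(x_0)=0,\qquad\|\kappa^{-1}\nabla^2u_d(x_0)-\mathrm{Id}\|<\varepsilon_0\quad\text{for some }\kappa\ne0 .
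\]
Then there is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, every stationary control has the form $\bar u=U(\rho)$ in a shell around $x_0$ of radius comparable to $(\alpha/|\kappa|)^{1/7}$. Here:
\begin{enumerate}
\item $\rho$ is a $C^2$ function with positive radial derivative, and its level sets are closed hypersurfaces around $x_0$.
\item There is an increasing sequence $r_i\to r_\infty$ such that $U$ is constant on each $(r_i,r_{i+1})$ and has a jump $\theta_i\ne0$ at each $r_i$. On an interval to the right of $r_\infty$, $U$ is of class $C^1$ and $U'\ne0$.
\item With $q$ from \eqref{q},
\[
\lim_{i\to\infty}\frac{r_{i+2}-r_{i+1}}{r_{i+1}-r_i}=\lim_{i\to\infty}\frac{\theta_{i+1}}{\theta_i}=q .
\]
\end{enumerate}
The same $\alpha_0$ serves for all targets that are sufficiently close to $y_d$ in $C^4$ near $x_0$, with $x_0$ replaced by the nearby critical point.
\end{theorem}

\begin{proof}
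Scale with $\ell=(\alpha/|\kappa|)^{1/7}$, $m=\kappa\ell^2$ and $c=u_d(x_0)$. For small $\alpha$ we obtain a solution with weight one in $B_{1/\varepsilon_0}$, whose data satisfy
\[
u_d(0)=0,\qquad\nabla u_d(0)=0,\qquad\|\nabla^2u_d-\mathrm{Id}\|\le\varepsilon_0,\qquad\|N'\|_{C^4}\le\varepsilon_0 .
\]
The required smallness of $\alpha$ is uniform for $C^4$-close targets. So it suffices to take a sequence of such solutions with $\varepsilon_0\to0$ and to prove 1--3 along a subsequence, in a shell contained in $\{R/2<|x|_2<2R\}$.

By Proposition~\ref{Papriori}, a subsequence converges locally: $u$ in $L^1$, $e$ in $C^1$, $\psi$ in $C^{3,1/2}$, and $\lambda$ weakly$^*$. By lower semicontinuity and \eqref{pair}, the limit satisfies \eqref{S3e}. It is therefore a solution as in Proposition~\ref{Pentire}, and by the uniqueness proved there, $R$ depends only on $n$.

Take $\Sigma=\partial B_R$ and $s=|x|_2-R$. Then (R1) holds, and (R3) follows from Proposition~\ref{Pentire}. Condition (R2) holds because $(\psi_\infty-H)\Lambda$ is a constant multiple of the derivative of
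\[
w_\infty(s)=|\partial B_1|\,(R+s)^{n-1}\big(1-z(R+s)\big),
\]
which is a $C^4$ function vanishing for $s\ge0$. Lemma~\ref{Lfol} gives $u=U(\rho)$, assertion 1, and $w\to w_\infty$ uniformly.

Along a further subsequence, the coefficients $g_0$, $g_1$, $A$ in \eqref{red} with $k=0$ converge locally uniformly. Let $g_\infty$ and $A_\infty$ be the limits of $g=g_0+g_1U$ and $A$. For $s>0$ the limit equation reads $g_\infty=A_\infty U_\infty'$, so $g_\infty(0+)>0$. The functions $U$ are monotone, and $U_\infty$ is continuous at $0$. Hence $0<g_-\le g\le g_+$ on a fixed interval $I_0\ni0$ for large $j$.

Since $w_\infty=0$ for $s\ge0$, Lemma~\ref{Lcore} shows that $w$ vanishes on a fixed interval in $I_0\cap(0,\infty)$. We shorten $I_0$ so that it ends inside that interval. By Proposition~\ref{Pentire}, there are $s_1<s_2<0$ in $I_0$ with $w_\infty(s_1)=0<w_\infty(s_2)$. So $w$ is not monotone in $I_0$ for large $j$. Finally, $g$ has one-sided limits everywhere, and Lemma~\ref{Lcasc} applies.

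As $\mu=AU'$, the function $U$ is constant between the points $r_i$, and $\theta_i=\mu(\{r_i\})/A(r_i)$. To the right of $r_\infty$ we have $AU'=g_0+g_1U\ge g_-$. This proves 2 and 3.
\end{proof}

\begin{remark}
Let $\Omega=\omega=(0,1)^2$, $f=0$ and $y_d=\sin\pi x_1\sin\pi x_2$. Then $u_d=2\pi^2y_d$ has compact contours and a single critical point, the center, with Hessian $-2\pi^4\,\mathrm{Id}$. For $|\cdot|_2$ and small $\alpha$, the unique optimal control is smooth and has no critical point on any given compact subset of $\Omega$ that avoids the center. It has infinitely many jump curves at a distance of order $\alpha^{1/7}$ from the center. For $|\cdot|_\infty$ and small $\alpha$, it equals $u_d$ on any given compact subset of $\Omega$ that avoids the two midlines.
\end{remark}

\section{Conclusions}
For smooth targets and small $\alpha$, the sparsity pattern of the controls in (P) is governed by $u_d$ and by the vector norm. For $|\cdot|_\infty$, the control differs from $u_d$ only near $\partial\omega$ and near the zeros of the partial derivatives of $u_d$. For $|\cdot|_2$, if $u_d$ is a Morse function with compact contours, the flat pieces concentrate exactly on the contours through critical points. Near an almost isotropic extremum, the smooth region ends in infinitely many jumps, and this persists under $C^4$ perturbations of the target. Hypotheses of finitely many jumps thus fail for standard examples.

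Two questions remain open for the Euclidean norm. We have not treated contours that reach $\partial\omega$. At saddles and at strongly anisotropic extrema we have proved that flat pieces occur, but we have not determined the jumps that may surround them.

\end{document}
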